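# A Domination Inequality for Independent Cascades and Influence-Preserving Community Detection in Undirected Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Community-based algorithms for influence maximization cut a network into parts and simulate diffusion inside each part. This loses influence in two ways: a target may lie in another community, or it may lie in the same community and be reached only through outsiders. The first kind of loss, the *leak*, is a cut function. The second depends on entire random paths.

We prove that in every undirected Independent Cascade network the first kind controls both, given a small increase in diffusion speed. Starting from any partition of the $N$ nodes, one round of influence-weighted label propagation gives a partition in which each node's loss at speed $\lambda$ is at most $O(\delta^{-4}\log^4N)$ times its original leak at speed $\lambda+\delta$. The proof rests on a new inequality for bond percolation on arbitrary finite graphs.

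This yields a randomized polynomial-time algorithm for finding bounded communities of small loss. It exceeds the size bound by a constant factor. Up to a small additive term, its expected loss is within $O(\delta^{-4}\log^5N)$ of the optimum at speed $\lambda+\delta$. In directed networks, with size measured by total influence, even a ratio of $N^{1/30}$ is NP-hard under the same relaxations.

**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]; G.3 [Probability and Statistics]

**General Terms:** Algorithms, Theory

**Keywords:** Community Detection, Influence Maximization, Percolation

## 1. INTRODUCTION

Influence in a social network travels along chains of acquaintances. Suppose that an operator divides its customers among several machines, and that each machine plans a viral marketing campaign using only its own part of the network. The plan is sound if a customer's influence inside her part is close to her influence in the whole network. The operator therefore needs parts that are both small and self-contained.

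Wang, Cong, Song and Xie [18] set this goal for their Community-based Greedy Algorithm (CGA). They detect communities by label propagation and then merge communities that influence each other strongly. Their analysis neither bounds the size of the communities nor compares them with the best possible ones. This leaves a basic question: *if a network has small self-contained communities, can we find them?*

The obstacle is that lost influence is not a cut function. A node may reach a target by many alternative paths, and it loses the target only when all of them are cut. It is much easier to look only at where influence *ends*, by partitioning the matrix of pairwise activation probabilities. But such a partition ignores the intermediaries who carry the influence.

We show that in undirected networks the endpoints are enough. The essential intermediaries of a community send most of their own influence into it, so a majority vote finds them. Our contributions are threefold.

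First, we prove a domination inequality for percolation on any finite graph (Theorem 1). It implies that one round of voting turns a small leak at speed $\lambda+\delta$ into a small loss at speed $\lambda$, for every node at once (Theorem 2). No assumption is made on degrees, edge probabilities, cascade sizes or cascade depths.

Second, we give a bicriteria polylogarithmic approximation for influence-preserving community detection in undirected networks, measured against the optimum at a slightly higher speed (Theorem 3). When size is measured by total influence, the increase in speed can be dropped at all but an $\varepsilon$-fraction of speeds (Corollary 1). We also obtain a guarantee for CGA on the resulting communities (Corollary 2).

Third, we show that symmetry is essential. In directed networks the voting theorem is false, and the problem with size measured by total influence is NP-hard to approximate within a polynomial factor (Theorem 4).

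Section 2 discusses earlier work and Section 3 states the problem. Section 4 presents the algorithm and its analysis. Section 5 treats directed networks, and Section 6 concludes.

## 2. RELATED WORK

Kempe et al. [14] prove that the greedy algorithm approximates influence maximization within $1-1/e$. Nearly the same ratio is now attainable in nearly linear time when the whole network is available [7, 19]. Partitioning remains relevant when the network is stored or processed in pieces [3, 10].

Several partitioning objectives take diffusion into account. Lu et al. [16] maximize the influence retained inside a prescribed number of communities of unrestricted size, chiefly in the Linear Threshold model. Demirci et al. [10] minimize the communication between parts during a cascade. Ceccarello et al. [9] approximate $k$-center and $k$-median objectives for connection probabilities. They measure those probabilities in the whole graph, so connecting paths may leave the cluster. We know of no earlier approximation guarantee for the influence lost by confining independent cascades to bounded communities.

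Our partition step is standard. It combines spreading metrics [11] with random low-diameter partitions [4, 8]. Our voting step is a variant of the label propagation of [17, 18], in which every influenced node votes, weighted by its activation probability. The new element is the proof that this step controls paths.

Theorem 1 is an approximate analogue of the classical domination principle for Green functions of Markov chains. Write $\tau$ for connection probability. The closest percolation results are Gladkov's three-point inequality [12] and the inequality
$$\tau(u,b)\ge \Pr[u\leftrightarrow X]\min_{x\in X}\tau(x,b),$$
conjectured by Kozma and Nitzan [15] and proved in 2026. See [2] for an account and for applications of both to influence maximization. The displayed inequality credits a cascade with the influence of one node of $X$. We must add up the contributions of many nodes, each of which may be polynomially small.

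We use neither result. Our proof borrows the last-pivotal-edge decomposition of Aizenman and Barsky [1], together with the standard techniques of sprinkling and last-exit decomposition [13].

## 3. PRELIMINARIES AND PROBLEM STATEMENT

**Table 1: Notation**

| Notation | Description |
|---|---|
| $G=(V,E,p)$ | network with $N\ge5$ nodes and edge weights $p_e\in[0,1]$ |
| $\Gamma_t(S)$ | nodes reached from $S$ at speed $t$ |
| $\tau_t(x,y)$ | probability that $x$ reaches $y$ at speed $t$ |
| $\sigma_t(x)$ | expected number of nodes reached from $x$ |
| $\lambda,\delta$ | working speed and slack, with $0\le\lambda<\lambda+\delta\le1$ |
| $J$ | $\lceil\log_2N\rceil$ |

**Independent Cascade Model.** At diffusion speed $t\in[0,1]$, a newly active node activates an inactive neighbor across edge $e$ with probability $tp_e$. Networks are undirected unless stated otherwise.

We use the equivalent live-edge description [14]. Draw independent uniform variables $U_e\in[0,1]$, and call $e$ *live at speed $t$* if $U_e\le tp_e$. Then $\Gamma_t(S)$ is the set of nodes joined to $S$ by live paths. We write $x\leftrightarrow y$ for such a connection. A superscript, as in $\tau_t^{G-C}$, restricts paths to a subgraph.

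**DEFINITION 1. (Influence and Volume.)** For $f:V\to[0,\infty)$, let $\sigma_t(x;f)=\sum_y\tau_t(x,y)f(y)$. A set stands for its indicator function, so $\sigma_t(x)=\sigma_t(x;V)$. The *volume* of $P\subseteq V$ is $\mathrm{vol}_t(P)=\sum_{x\in P}\sigma_t(x)$.

The influence degree of [18] is $\sigma_t/N$. Volume is the expected number of activations when one cascade is simulated from each member.

**DEFINITION 2. (Leak, Loss and Escape.)** Given a partition of $V$, let $P$ be the community of $u$. Define

- $\mathrm{leak}_t(u)=\sigma_t(u;V\setminus P)$;
- $\mathrm{loss}_t(u)=\sigma_t(u)-\sigma_t^{G[P]}(u)$;
- $\mathrm{esc}_t(u)$, the expected number of nodes $v$ such that some simple live path from $u$ to $v$ is not contained in $P$.

Clearly $\mathrm{leak}_t\le\mathrm{loss}_t\le\mathrm{esc}_t\le\sigma_t$. Leak and escape are nondecreasing in $t$.

**Problem Statement.** We consider two ways of bounding communities.

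- **Problem A (volume bound).** Given $W$ and $K$, minimize $\max_{|S|=K}\sum_{u\in S}\mathrm{loss}_t(u)$ over partitions whose communities have $\mathrm{vol}_t\le W$. The optimum is $\mathrm{OPT}^A_t$. For $K=N$ the objective is the total loss.
- **Problem B (node bound).** Given $m\ge1$, minimize $\sum_u\mathrm{loss}_t(u)/\sigma_\lambda(u)$ over partitions whose communities have at most $m$ nodes. The optimum is $\mathrm{OPT}^B_t$. The denominator is always taken at the working speed $\lambda$.

**Tools.** We use four known facts. The first three can be found in [13].

1. *Harris's inequality.* Conditioning on a decreasing event does not raise the expectation of an increasing function of the live edges.
2. *The BK inequality* [6]. The probability that several connections hold along pairwise edge-disjoint live paths is at most the product of their probabilities.
3. *Russo's formula.* Let $n(u,b)$ be the number of live edges whose deletion disconnects $u$ from $b$, with $n(u,b)=0$ if $u\not\leftrightarrow b$. Then $\mathbb E\,n(u,b)=t\,\partial_t\tau_t(u,b)$.
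4. *Random partitions* [4, 8]. For a pseudometric $d$ on $N$ points, one can sample in polynomial time a partition into parts of diameter at most $1/2$ that separates each pair $u,v$ with probability $O(\log N)\,d(u,v)$.

## 4. DETECTING SELF-CONTAINED COMMUNITIES

We first present the algorithm, then the domination inequality, and finally the precision analysis.

### 4.1 The Partition-and-Vote Algorithm

Let $s_j=\lambda+j\delta/J$ for $0\le j\le J$. Call nonnegative estimates $\hat\tau_{s_j}$ *accurate* if, for all $j,x,y$,
$$\tau_{s_j}(x,y)-N^{-3}\le\hat\tau_{s_j}(x,y)\le\tau_{s_j}(x,y).$$
Define $\hat\sigma$ from $\hat\tau$ as in Definition 1. Since $\sigma\ge1$ and $N\ge 5$, accuracy gives $0.96\,\sigma_{s_j}(x)\le\hat\sigma_{s_j}(x)\le\sigma_{s_j}(x)$.

**Algorithm 1: Partition-and-Vote**

1. **Estimate** all $\tau_{s_j}(x,y)$ by simulation.
2. **Partition.** For a pseudometric $d:V^2\to[0,1]$, put $\ell_d(u)=\sum_v\hat\tau_{\lambda+\delta}(u,v)\,d(u,v)$. Solve one of the following programs, and then sample a partition $P_1,\dots,P_M$ from $d$ by Fact 4.
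   - For Problem A, minimize $\max_{|S|=K}\sum_{u\in S}\ell_d(u)$ subject to $\sum_v\hat\sigma_{\lambda+\delta}(v)(1-d(u,v))\le W$ for all $u$.
   - For Problem B, minimize $\sum_u\ell_d(u)/\hat\sigma_\lambda(u)$ subject to $\sum_v(1-d(u,v))\le m$ for all $u$.
3. **Vote.** Simultaneously, each node $x$ does the following.
   - It chooses $j=j(x)<J$ minimizing $\hat\sigma_{s_{j+1}}(x)/\hat\sigma_{s_j}(x)$.
   - It joins the new community $P_i'$ if $\hat\sigma_{s_j}(x;P_i)\ge0.6\,\hat\sigma_{s_j}(x)$. If no such $i$ exists, it becomes a singleton.
4. For Problem B only, break every community with more than $3m$ nodes into singletons.

An example shows why the vote is needed. Take two stars with $n$ leaves each and edge weights 1. Add $n$ relay nodes, each adjacent to both centers with weight $n^{-1/3}$. Put both stars in one community and make the relays singletons. At any fixed positive speed, a star node leaks only $O(n^{2/3})$ but loses $\Theta(n)$, because it is cut off from the other star. Almost all of a relay's influence falls on the stars, so the vote brings the relays in.

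*Complexity Analysis:* By Hoeffding's inequality, $O(N^6\log N)$ simulations per speed estimate every probability within $N^{-3}/2$, with probability at least $1-1/N$. Subtracting $N^{-3}/2$ and truncating at zero then gives accurate estimates. Both programs in step 2 are linear, and the constraints indexed by $S$ can be separated by sorting. The algorithm therefore runs in polynomial time.

### 4.2 A Domination Inequality

Fix a speed $t$ and nodes $u,v$, and let $C=\Gamma_t(u)$. Suppose that $v\in C$. A live edge *shields* $y\in C$ if deleting it disconnects $y$ from both $u$ and $v$. The *backbone* $H_t(u,v)$ is the set of nodes of $C$ that no edge shields. If $v\notin C$, the backbone is empty.

The bridges of $C$ join its 2-edge-connected components into a tree. The backbone $H$ is the union of the components on the tree path from $u$ to $v$. It has three properties.

- **(H1)** Every simple live path from $u$ to $v$ lies in $H$.
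- **(H2)** Each live component of $C\setminus H$ is attached to $H$ by exactly one live edge. For $y$ in that component, let $z_v(y)$ be the endpoint of this edge in $H$. The edges shielding $y$ are linearly ordered from $y$, and this edge is the last of them. For $y\in H$, let $z_v(y)=y$.
- **(H3)** Every $z\in H$ has edge-disjoint live paths to $u$ and to $v$. To see this, join a new node to $u$ and to $v$. No single edge separates it from $z$, so Menger's theorem applies.

**THEOREM 1.** *Let $G$ be undirected, let $0<h\le t\le1-h$, and let $\mu,\nu:V\to[0,\infty)$. For every node $u$,*
$$\sum_{v:\,\mu(v)>0}\mu(v)\,\mathbb E\left[\max_{x\in H_t(u,v)}\frac{\sigma_{t-h}(x;\nu)}{\sigma_{t+h}(x;\mu)}\right]\le\frac{\sigma_t(u;\nu)}{h^2}+\frac{2\,\partial_t\sigma_t(u;\nu)}{h^3},\tag{1}$$
*where an empty maximum is zero.*

Informally, if the paths from $u$ to $\mu$-targets pass through nodes that influence $\nu$ as strongly as $\mu$, then $u$ has a comparable influence on $\nu$. The difficulty is that many such nodes might all influence the same few $\nu$-targets.

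We prove three lemmas. The first compares two successive cascades with a single faster one.

**LEMMA 1.** *Let $\Gamma'$ be an independent copy of $\Gamma$. For every set $S$ and node $b$,*
$$\Pr[b\in\Gamma'_{t+h}(\Gamma_t(S))]\le h^{-1}\Pr[b\in\Gamma_{t+h}(S)].$$

**PROOF.** Condition on $R=\Gamma_t(S)$. The case $b\in R$ is clear. Otherwise, the cluster $D$ of $b$ in $G-R$ at speed $t+h$ has the same law in both experiments, so condition on it too.

Let $\varphi(a)=1-\prod_e(1-ap_e)$, with the product over the edges between $R$ and $D$. The event on the left has conditional probability $\varphi(t+h)\le\varphi(1)$. On the right, each of these edges is known to be dead at speed $t$. It is live at speed $t+h$ with probability at least $hp_e$, independently of the others. So the event on the right has conditional probability at least $\varphi(h)$. Since $\varphi$ is concave on $[0,1]$ and $\varphi(0)=0$, we have $\varphi(h)\ge h\varphi(1)$. □

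Put $s=t-h$. For $y\in C$, and for $v$ with $\mu(v)>0$, define
$$\beta(y)=\nu(y)+\sum_{w\notin C}s\,p_{yw}\,\sigma_s^{G-C}(w;\nu),\qquad T_v=\sum_{y\in C}\frac{\beta(y)}{\sigma_t(z_v(y);\mu)}.$$
Set $T_v=0$ if $v\notin C$. The denominators are almost surely positive, since $z_v(y)\leftrightarrow v$. We bound $\mathbb E\,T_v$ from both sides.

**LEMMA 2.** *For every $v$ with $\mu(v)>0$,*
$$\mathbb E\,T_v\ge h^2\,\mathbb E\left[\max_{x\in H_t(u,v)}\frac{\sigma_s(x;\nu)}{\sigma_{t+h}(x;\mu)}\right].$$

**PROOF.** Fix a nonempty set $A$ with $\Pr[H=A]>0$, and fix any $x\in A$. It suffices to prove
$$\mathbb E[T_v\mid H=A]\ge h^2\,\sigma_s(x;\nu)/\sigma_{t+h}(x;\mu).\tag{2}$$

*Step 1: last exit.* Treat $C\ni x$ as a fixed set, and consider an independent cascade from $x$ at speed $s$. A simple path from $x$ to a node $b\notin C$ leaves $C$ for the last time along some edge $yw$. By the BK inequality,
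$$\tau_s(x,b)\le\sum_{y\in C,\ w\notin C}\tau_s(x,y)\,s\,p_{yw}\,\tau_s^{G-C}(w,b).$$
Multiply by $\nu(b)$, sum over $b\notin C$, and add the terms with $b\in C$. This gives
$$\sigma_s(x;\nu)\le\sum_{y\in C}\tau_s(x,y)\beta(y)\le Z\,T_v,\qquad\text{where } Z=\max_{y\in C}\tau_t(x,y)\,\sigma_t(z_v(y);\mu).\tag{3}$$

*Step 2: removing the conditioning.* The event $\{H=A\}$ is the intersection of two events:

- The live graph on $A$ is connected, and within that graph no edge shields a node.
- Every component of the live graph on $V\setminus A$ has at most one live edge to $A$.

The first depends only on the edges inside $A$. The second is a decreasing event of the remaining edges, which we call *outer* edges.

By (H2), each $y\in C$ is joined to $z_v(y)$ by a possibly empty path of live outer edges. Hence $Z$ is at most the maximum of $\tau_t(x,y)\sigma_t(z;\mu)$ over all pairs $y,z$ joined by live outer edges. This maximum is an increasing function of the outer edges. Apply Harris's inequality, and then allow all edges, to get
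$$\mathbb E[Z\mid H=A]\le\mathbb E\max_{y\leftrightarrow z}\tau_t(x,y)\,\sigma_t(z;\mu).\tag{4}$$

*Step 3: three cascades.* Let $\Gamma,\Gamma',\Gamma''$ be independent, and put $Y=\Gamma_t''(\Gamma_t'(\Gamma_t(x)))$. Fix the live graph of $\Gamma'$ and any pair $y\leftrightarrow z$ in it. If $y\in\Gamma_t(x)$, then $Y\supseteq\Gamma''_t(z)$. So the conditional expectation of $\mu(Y)=\sum_{a\in Y}\mu(a)$ is at least $\tau_t(x,y)\sigma_t(z;\mu)$. Thus the right side of (4) is at most $\mathbb E\,\mu(Y)$.

Apply Lemma 1 first with $S=\Gamma_t(x)$ and then with $S=\{x\}$:
$$\mathbb E\,\mu(Y)\le h^{-1}\,\mathbb E\,\mu\big(\Gamma'_{t+h}(\Gamma_t(x))\big)\le h^{-2}\sigma_{t+h}(x;\mu).$$
Finally, (3) and Jensen's inequality give $\mathbb E[T_v\mid H=A]\ge\sigma_s(x;\nu)/\mathbb E[Z\mid H=A]$. This proves (2). □

Step 3 traverses a branch of $u$'s cascade backwards, from $y$ to $z$. This has no counterpart in a directed network.

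**LEMMA 3.** $\displaystyle\sum_{v:\,\mu(v)>0}\mu(v)\,\mathbb E\,T_v\le\sigma_t(u;\nu)+\frac2h\,\partial_t\sigma_t(u;\nu).$

**PROOF.** Both sides are linear in $\nu$, so let $\nu$ be the indicator of one node $b$. When $v,b\in C$, let $D_v$ be the number of edges shielding $b$. For $k\ge0$, define
$$F_{v,k}=\mathbb E\left[\frac{\mathbf 1[v,b\in C,\ D_v=k]}{\sigma_t(z_v(b);\mu)}\right].$$

*Step 1: opening the exit edge.* We claim that
$$\mathbb E\,T_v\le F_{v,0}+\frac2h\sum_{k\ge1}F_{v,k}.\tag{5}$$
The term $\nu(y)$ of $\beta(y)$ contributes exactly $\sum_{k\ge0}F_{v,k}$.

Now consider the other terms. Given $C$ and its live edges, the variables $U_e$ in $G-C$ are still independent and uniform. So inside the expectation we may replace $\tau_s^{G-C}(w,b)$ by the indicator that $w\leftrightarrow b$ at speed $s$.

Given the entire live graph $\omega$ at speed $t$, each of its edges is live at speed $s$ independently with probability $s/t$. Suppose that $w\leftrightarrow b$ in $\omega$, and let $i=n(w,b)$. Then the connection survives at speed $s$ with probability at most $(s/t)^i$. Hence the other terms contribute at most
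$$\sum_{(\omega,y,w)}\Pr[\omega]\;s\,p_{yw}\,\frac{(s/t)^i}{\sigma_t(z_v(y);\mu)},$$
where the sum is over triples with $v,y\in C$, $w\notin C$ and $w\leftrightarrow b$.

The edge $yw$ is dead in $\omega$. Let $\omega^+=\omega+yw$. Then $s\,p_{yw}\Pr[\omega]\le\Pr[\omega^+]$. In $\omega^+$ the backbone is unchanged, $z_v(b)=z_v(y)$, and $yw$ is the $(i+1)$-st edge shielding $b$. In particular $D_v\ge1$ in $\omega^+$, and the pair $(\omega^+,i)$ determines the triple $(\omega,y,w)$.

Since $\sum_{i\ge0}(s/t)^i=t/h$, these terms contribute at most $(t/h)\sum_{k\ge1}F_{v,k}$. As $1+t/h\le2/h$, inequality (5) follows.

*Step 2: removing the path to $v$.* If $D_v=0$, then $z_v(b)=b$. By (H3) and the BK inequality, $F_{v,0}\le\tau_t(b,u)\tau_t(b,v)/\sigma_t(b;\mu)$. Therefore
$$\sum_v\mu(v)F_{v,0}\le\tau_t(u,b).\tag{6}$$

Let $k\ge1$. For a set $Q$ with $b,w\in Q$ and $u,z\notin Q$, let $\mathcal E(Q,w,z)$ be the event that

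- the live graph on $Q$ is connected;
- exactly $k-1$ of its edges separate $b$ from $w$;
- $wz$ is the only live edge leaving $Q$.

This event depends only on edges touching $Q$.

If $v,b\in C$ and $D_v=k$, then $\mathcal E(Q,w,z)$ holds with $wz$ the last shielding edge, $z=z_v(b)$, and $Q$ the side containing $b$. By (H3), $z$ has edge-disjoint simple paths to $u$ and $v$. These paths avoid $Q$, since only one live edge leaves $Q$. By independence and the BK inequality,
$$F_{v,k}\le\sum_{Q,w,z}\Pr[\mathcal E(Q,w,z)]\,\tau_t^{G-Q}(z,u)\,\frac{\tau_t(z,v)}{\sigma_t(z;\mu)}.$$
Here and in the case $k=0$, terms with zero denominator come from null events and are omitted.

Multiply by $\mu(v)$ and sum over $v$. The last fraction sums to 1. The remaining product is the probability that $u\leftrightarrow b$ and that $wz$ is the $k$-th edge separating $b$ from $u$, with $Q$ on the side of $b$. These events are disjoint for different triples $(Q,w,z)$. Hence
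$$\sum_v\mu(v)F_{v,k}\le\Pr[n(u,b)\ge k].\tag{7}$$
By Russo's formula, the sum of (7) over $k\ge1$ is at most $\partial_t\tau_t(u,b)$. Together with (5) and (6), this proves the lemma. □

**PROOF OF THEOREM 1.** Multiply Lemma 2 by $\mu(v)/h^2$, sum over $v$, and apply Lemma 3. □

*Remarks:* Taking point masses for $\mu,\nu$ and averaging (1) over $t\in[r+h,r+2h]$ gives a statement purely about percolation. Suppose that $r\ge0$, $r+3h\le1$, and $\tau_r(x,b)\ge\kappa\,\tau_{r+3h}(x,a)$ for all $x\in X$. Then
$$\tau_{r+2h}(u,b)\ \ge\ \tfrac13\,\kappa\,h^4\,\Pr[\text{some simple live path from $u$ to $a$ at speed $r$ meets }X].$$
The constant does not depend on the graph or on $X$.

### 4.3 Precision Analysis

We first analyze the vote. It may be applied to any partition, so any graph partitioner can precede it. Let $\Lambda=3^7(J/\delta)^4$.

**THEOREM 2.** *Let $G$ be undirected, and let $\mathcal P=\{P_i\}$ be any partition of $V$. Let $\mathcal P'$ be the result of step 3 with accurate estimates. Then:*

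1. *Every node $u$ satisfies $\mathrm{loss}^{\mathcal P'}_\lambda(u)\le\mathrm{esc}^{\mathcal P'}_\lambda(u)\le\Lambda\,\mathrm{leak}^{\mathcal P}_{\lambda+\delta}(u)$.*
2. *Every $i$ satisfies $\mathrm{vol}_\lambda(P'_i)\le2\,\mathrm{vol}_{\lambda+\delta}(P_i)$.*
3. *A node $x\in P_i$ joins $P_i'$ unless $\mathrm{leak}^{\mathcal P}_{\lambda+\delta}(x)\ge\sigma_\lambda(x)/3$.*

**PROOF.** Since $1\le\sigma_t(x)\le N$, one of the $J$ ratios $\sigma_{s_{j+1}}(x)/\sigma_{s_j}(x)$ is at most 2. For $j=j(x)$, accuracy then gives
$$\sigma_{s_{j+1}}(x)\le3\,\sigma_{s_j}(x),\tag{8}$$
$$x\in P_i'\ \Longrightarrow\ \sigma_{s_j}(x;P_i)\ge\sigma_{s_j}(x)/2,\tag{9}$$
$$x\notin P_i'\ \Longrightarrow\ \sigma_{s_j}(x;V\setminus P_i)\ge\sigma_{s_j}(x)/3.\tag{10}$$
These use $2/0.96^2<3$, $\ 0.6\cdot0.96>1/2$ and $0.4\cdot0.96>1/3$.

Part 3 follows from (10) and monotonicity in the speed. For part 2, use (9) and the symmetry of $\tau$:
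$$\mathrm{vol}_\lambda(P_i')\le2\sum_{x\in V}\sigma_{\lambda+\delta}(x;P_i)=2\,\mathrm{vol}_{\lambda+\delta}(P_i).$$

For part 1, let $u\in P_i$. Put $g(t)=\sigma_t(u;V\setminus P_i)$ and $h=\delta/(3J)$. Let $X_j=\{x\notin P_i':j(x)=j\}$. Let $e_j$ be the expected number of nodes $v$ such that some simple live path from $u$ to $v$ at speed $\lambda$ meets $X_j$.

If $u\in P_i'$, every path leaving $u$'s new community meets some $X_j$. If $u\notin P_i'$, every path from $u$ does. In both cases $\mathrm{esc}^{\mathcal P'}_\lambda(u)\le\sum_je_j$.

Apply Theorem 1 with $\mu\equiv1$, with $\nu$ the indicator of $V\setminus P_i$, and with $t\in[s_j+h,s_j+2h]$. Then $t-h\ge s_j$ and $t+h\le s_{j+1}$. By (8) and (10), the ratio in (1) is at least $1/9$ at every $x\in X_j$. A path live at speed $\lambda$ is live at speed $t$, so (H1) gives
$$e_j/9\le h^{-2}g(t)+2h^{-3}g'(t).$$
Averaging over $t$ yields
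$$e_j/9\le h^{-2}g(\lambda+\delta)+2h^{-4}\big(g(s_j+2h)-g(s_j+h)\big).$$
The intervals are disjoint for different $j$, and $g$ is nonnegative and nondecreasing. Hence
$$\sum_je_j\le9\,(Jh^{-2}+2h^{-4})\,g(\lambda+\delta)\le27h^{-4}g(\lambda+\delta)=\Lambda\,\mathrm{leak}^{\mathcal P}_{\lambda+\delta}(u).\qquad\square$$

In particular, suppose that $\mathrm{leak}_{\lambda+\delta}(u)\le\theta\,\sigma_\lambda(u)$ for every node, with $\theta<1/3$. Then nobody moves. The original partition already preserves a $(1-\Lambda\theta)$-fraction of every node's influence at speed $\lambda$.

**THEOREM 3.** *Let $G$ be undirected. Suppose that the estimates are accurate, which holds with probability at least $1-1/N$. There is $\alpha=O(\delta^{-4}\log^5N)$ such that the output of Algorithm 1 satisfies the following, with expectations taken over the random partition.*

*(A) If Problem A is feasible at speed $\lambda+\delta$, every community has $\mathrm{vol}_\lambda\le5W$, and every fixed set $S$ of $K$ nodes satisfies*
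$$\mathbb E\sum_{u\in S}\mathrm{esc}_\lambda(u)\le\alpha\,\big(\mathrm{OPT}^A_{\lambda+\delta}+1/N\big).$$

*(B) For Problem B, every community has at most $3m$ nodes, and*
$$\mathbb E\sum_{u}\frac{\mathrm{esc}_\lambda(u)}{\sigma_\lambda(u)}\le\alpha\,\big(\mathrm{OPT}^B_{\lambda+\delta}+1/N\big).$$

*The same bounds hold for loss in place of escape.*

For $K<N$, part (A) bounds the expected loss of each fixed set. It does not bound the expected maximum over all sets.

**PROOF.** (A) Take any partition that is feasible at speed $\lambda+\delta$. Let $d$ be 0 within its communities and 1 between them. This $d$ is feasible for the linear program, and $\ell_d(u)\le\mathrm{leak}_{\lambda+\delta}(u)\le\mathrm{loss}_{\lambda+\delta}(u)$. So the program has value at most $\mathrm{OPT}^A_{\lambda+\delta}$.

Let $\mathcal P$ be the sampled partition. By Fact 4 and accuracy,
$$\mathbb E\sum_{u\in S}\mathrm{leak}^{\mathcal P}_{\lambda+\delta}(u)\le O(\log N)\,\mathrm{OPT}^A_{\lambda+\delta}+1/N.$$
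Theorem 2(1) now gives the bound on escape.

Each $P_i$ has diameter at most $1/2$. The constraint at any of its nodes therefore gives $\sum_{v\in P_i}\hat\sigma_{\lambda+\delta}(v)\le2W$. Feasibility forces $W\ge1$, so $\mathrm{vol}_{\lambda+\delta}(P_i)\le2W+1/N\le2.5W$. By Theorem 2(2), $\mathrm{vol}_\lambda(P_i')\le5W$. A singleton has no more volume than its old community.

(B) In the same way, $|P_i|\le2m$, and the quantity $\rho=\sum_u\mathrm{leak}^{\mathcal P}_{\lambda+\delta}(u)/\sigma_\lambda(u)$ satisfies
$$\mathbb E\rho\le O(\log N)\,\mathrm{OPT}^B_{\lambda+\delta}+1/N.$$
By Theorem 2, the sum of relative escapes after the vote is at most $\Lambda\rho$, and at most $3\rho$ nodes have moved.

In a community with more than $3m$ nodes, at least a third of the members have moved in. So step 4 affects at most $9\rho$ nodes. Each of them has relative escape at most 1, and the escape of the other nodes is unchanged. The final sum is at most $(\Lambda+9)\rho$. □

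At most speeds, the algorithm competes with the optimum at the *same* speed.

**COROLLARY 1.** *Fix an undirected network, $K$, $W\ge N$ and $\varepsilon\in(0,1)$, and set $\delta=\varepsilon/(4J)$. For all $\lambda\in[0,1]$ outside a set of measure at most $\varepsilon$, Theorem 3(A) holds with the bound $O(\varepsilon^{-4}\log^9N)\,(\mathrm{OPT}^A_\lambda+1/N)$.*

**PROOF.** Let $\Phi(t)$ be $1/N$ plus the optimum of Problem A at speed $t$ with leak in place of loss. Singletons are feasible because $W\ge N$. The proof of Theorem 3(A) in fact gives the bound $\alpha\,\Phi(\lambda+\delta)$.

As $t$ grows, leaks grow and fewer partitions are feasible. So $\Phi$ is nondecreasing, with values in $[1/N,N^2]$. Hence
$$\int_0^{1-\delta}\log_2\frac{\Phi(t+\delta)}{\Phi(t)}\,dt\le3J\delta.$$
Outside a set of measure $3J\delta+\delta\le\varepsilon$, we therefore have $\lambda+\delta\le1$ and $\Phi(\lambda+\delta)\le2\Phi(\lambda)\le2(\mathrm{OPT}^A_\lambda+1/N)$. □

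We return to top-$K$ nodes. The seed selection of CGA is the greedy algorithm on the network with all edges between communities deleted. Since we have bounded escape and not merely loss, one partition serves every weaker diffusion process, including asymmetric ones.

**COROLLARY 2.** *Take the communities of Theorem 3(A). Fix any directed activation probabilities with $q_{xy},q_{yx}\le\lambda p_{xy}$, and let $\sigma^q$ be their influence function. Let $I^*$ be an optimal set of $K$ seeds. Let $I$ be the set chosen by CGA on these communities with exact marginal gains. Then*
$$\mathbb E\,\sigma^q(I)\ge(1-1/e)\Big(\sigma^q(I^*)-\alpha\,\big(\mathrm{OPT}^A_{\lambda+\delta}+1/N\big)\Big).$$

**PROOF.** Run the $q$-cascade from a node $u$ inside its community until it stops, and then continue it in the whole network. Each edge is tested in at most one direction. So we may declare a test of $xy$ successful when $U_{xy}\le q_{xy}$, and then every successful edge is live at speed $\lambda$.

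A node activated in the second phase has a simple activation path that leaves the community. Thus the loss of $u$ under $q$ is at most $\mathrm{esc}_\lambda(u)$.

Let $f$ be the influence function under $q$ after the edges between communities are deleted. A target lost by a seed set is lost by one of its seeds. Therefore
$$f(I^*)\ge\sigma^q(I^*)-\sum_{u\in I^*}\mathrm{esc}_\lambda(u).$$
By [14], $\sigma^q(I)\ge f(I)\ge(1-1/e)f(I^*)$. Apply Theorem 3(A) with $S=I^*$. □

## 5. DIRECTED NETWORKS

In a directed network, each arc is live independently and influence follows directed paths. Theorem 2 then fails.

For an example, let one community consist of $u$, $z$ and $n^4$ leaves of $z$. Let the other consist of $x_1,\dots,x_{n^2}$, a node $c$ and $n^3$ leaves of $c$. The arcs $u\to x_i$, the arcs $x_i\to c$ and the arcs into leaves have weight 1. The arcs $x_i\to z$ have weight $n^{-2}$. At speeds in $[1/2,1]$, every node leaks an $O(1/n)$-fraction of its influence, so nobody moves. Yet $u$ has influence $\Theta(n^4)$ and retains only itself.

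The next theorem shows that a different algorithm cannot be expected to avoid this failure.

**THEOREM 4.** *Fix $\gamma\ge1$. Given a directed acyclic network on $N$ nodes and numbers $W,L\ge1$, it is NP-hard to distinguish between the following cases.*

- *(Yes) At speed 1, some partition has volumes at most $W$ and total loss at most $L$.*
- *(No) At every speed in $[1/2,1]$, every partition with volumes at most $\gamma W$ has total loss greater than $N^{1/30}L$.*

**PROOF.** Set Cover is NP-hard to approximate within any constant [5]. Specifically, it is NP-hard to distinguish instances that have a cover of size $k$ from those with no cover of size at most $24\gamma k$. Let an instance have at most $n$ sets and $n$ elements, with $n$ large and every element in some set. Put $r=n^8$.

The network has the following nodes:

- a *root* and $r^5$ *feeders*;
- for each set, $r^7$ *relays*, a *gate*, and a *depot* with $r^4$ leaves;
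- for each element, an *element node* with $r^5$ leaves.

The arcs from the root to each relay, and from each relay to its gate, have weight $r^{-3}$. Arcs of weight 1 run from feeders to the root, from relays to their depot, from each gate to the elements of its set, and from depots and element nodes to their leaves. Thus $N=O(n^{57})$. Let $W=3kr^{11}$.

*Yes case.* Fix a cover of size $k$. For each set outside the cover, let its relays, depot and depot leaves form a community. Put all remaining nodes in one main community.

A relay has influence at most $2r^4$. There are $O(nr^5)$ other nodes, each of influence $O(nr^5)$, so their total volume is at most $r^{11}$. All volumes are therefore at most $W$.

The root reaches every gate of the cover, except with probability at most $ne^{-r}$. Apart from that event, the root and the feeders lose only relays, gates, depots and depot leaves. This amounts to $O(nr^4)$ each in expectation. Each of the at most $nr^7$ relays outside the main community loses $O(nr^2)$. No other node loses anything. The total loss is at most $L=c_0n^2r^9$, for an absolute constant $c_0$.

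*No case.* Fix a speed in $[1/2,1]$. Suppose that a partition has volumes at most $\gamma W$ and total loss below $r^{9.5}$.

A relay reaches at least $r^4/4$ depot leaves in expectation, and it loses all of them if it is separated from its depot. So fewer than $4r^{5.5}$ relays are separated from their depots.

Call a set *chosen* if its depot lies in the root's community. At least half of its relays then lie there too, and they contribute volume at least $r^{11}/8$. Hence at most $24\gamma k$ sets are chosen, and some element $a$ belongs to none of them.

Inside its community, the root can reach $a$ only through relays separated from their depots. This has probability at most $4r^{5.5}\cdot r^{-6}$. In the whole network, the root reaches $a$ with probability at least $\frac12(1-e^{-r/4})$. The difference exceeds $1/4$, so each feeder loses at least $r^5/16$ leaves of $a$. The total loss is then at least $r^{10}/16>r^{9.5}$, a contradiction.

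Finally, $r^{9.5}/L=n^2/c_0>N^{1/30}$ for large $n$. □

## 6. CONCLUSIONS AND FUTURE WORK

In an undirected Independent Cascade network, knowing where influence ends at a slightly higher speed is enough to find communities that contain its paths. A graph partitioning step followed by one vote gives a bicriteria polylogarithmic approximation for the community detection goal of [18]. In directed networks, the volume-bounded problem is NP-hard to approximate within a polynomial factor, even with the same relaxations.

Three questions remain open. First, we do not know whether Theorem 2 holds with $\delta=0$ and a polylogarithmic factor. Corollary 1 removes the slack from the approximation only at most speeds. Second, our guarantee under a node bound concerns relative loss, and total loss under a node bound is not covered. Third, the algorithm is polynomial but far from practical, and a nearly linear implementation would be valuable.
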